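# On the Decidability of Near-Controllability of Bilinear Systems: Complete Criteria up to Corank One and Undecidability from Corank Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near-controllability of a bilinear system with drift has recently been studied through the reduced rank points of its control Lie algebra, under the assumption that these points form hyperplanes rather than curved hypersurfaces. We remove this assumption for continuous-time homogeneous systems with unconstrained inputs, and we study how far any such test can go. The relevant quantity is the corank, that is, the codimension of a generic orbit of the control Lie algebra. For coranks zero and one we give necessary and sufficient criteria with no restriction on the reduced rank set. If the matrices have real algebraic entries, these criteria yield a terminating algorithm for both near-controllability and controllability. In corank one the algorithm rests on a Darboux first integral and on Baker's theorem. For each fixed corank of at least three, with the dimension and the number of inputs unrestricted, we prove that near-controllability is undecidable. Corank two is left open. A three-dimensional example has a transcendental controllability threshold.

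## I. Introduction

Consider the bilinear system

$$\dot x=\Big(A+\sum_{i=1}^m u_iB_i\Big)x,\qquad x\in\mathbb R^n,\quad n\ge2, \tag{1}$$

with piecewise constant, unconstrained real inputs. Without drift, its reachable sets are group orbits and are described by a Lie algebra. With drift, the transition matrices form only a semigroup, and rank conditions no longer settle controllability [1], [2].

Zhao and Tie approached this difficulty through near-controllability, which disregards a null set of states. They characterized it for driftless systems by near-transitivity [3]. They then used the drift to reconnect the regions separated by the reduced rank points, provided that these points form hyperplanes [4]. In [5] they gave a test for the reduced rank hypersurface germ condition (RRHGC), which serves to detect the curved hypersurfaces that [4] does not treat. Two questions remain. How can near-controllability be decided when such hypersurfaces are present? How much rank can the control Lie algebra lose before no test exists?

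Let $\mathfrak b$ be the Lie algebra generated by $B_1,\dots,B_m$. We call

$$\delta=n-\max_x\dim\mathfrak bx$$

the *corank* of (1). Our results are as follows.

1. If $\delta=0$, near-controllability is equivalent to strong connectivity of a finite graph, whatever the reduced rank set is (Theorem 1).
2. If $\delta=1$, it is equivalent to generic accessibility together with the absence of nontrivial solutions to a finite system of piecewise linear inequalities (Theorem 2).
3. For each fixed $\delta\ge3$, near-controllability of systems with rational entries is undecidable when $n$ and $m$ are part of the input (Theorem 3).
4. If $\delta\le1$ and the entries are real algebraic, near-controllability and controllability are decidable (Theorem 4).

The last result covers every system with $n-1$ control fields that are independent at some point. In particular, it covers three-dimensional systems with two such fields.

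The closest earlier work on corank one is the theory of hypersurface systems of Hunt [6], [7] and of Bacciotti and Stefani [8]. See also Sachkov [9] for bilinear systems on an orthant, and [10] for the plane. From this theory we take the principle that an obstruction to controllability is bounded by integral manifolds of the control fields which the drift crosses in only one direction. Theorem 1 is a direct application of that principle. In corank one there is a continuum of such manifolds. They may be transcendental or locally dense, and they degenerate on the reduced rank set. Our contribution is to reduce them to finitely many constants that can be compared exactly.

General characterizations of controllability, by approximate controllability [11] or by invariant cones [12], do not provide a terminating test. On the negative side, Sontag [13] proved NP-hardness of a controllability problem for bilinear subsystems. Shevchenko, Liu and Liu [14] recently proved undecidability of uniform stability for continuous-time switched linear systems. Neither result concerns (1) with bounded corank. Baker's theorem has been used before in decision problems for a single linear flow [15].

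Section II treats the three ranges of corank. Section III gives the algorithm and an example, and Section IV concludes.

## II. Analysis of Near-Controllability via Corank Classification

### A. Problem Formulation

Let $G$ be the group generated by the matrices $e^{tB_i}$. Its orbit through $x$ has tangent space $\mathfrak bx$. Let $\mathfrak g$ be the Lie algebra generated by $A$ and $\mathfrak b$, and put

$$Z=\{x:\dim\mathfrak bx<n-\delta\},\qquad Z_{\mathfrak g}=\{x:\dim\mathfrak gx<n\}.$$

Both sets are algebraic, and $Z$ is the reduced rank set. Write $\mathcal X=\{A,\pm B_1,\dots,\pm B_m\}$ and $\mathcal L_Mq=\nabla q^TMx$.

**Definition 1.** System (1) is *nearly controllable* if there is a Lebesgue null set such that every state outside it can be steered to every other state outside it. It is *controllable* if this set can be taken to be $\{0\}$. A closed set $\mathcal T$ is *invariant* if $e^{tX}\mathcal T\subset\mathcal T$ for all $t\ge0$ and $X\in\mathcal X$. A *trap* is a closed invariant set $\mathcal T\ne\mathbb R^n$ with nonempty interior.

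The next lemma is a standard consequence of Krener's theorem [16]. That theorem says that the forward and backward reachable sets of any $x\notin Z_{\mathfrak g}$ have nonempty interior.

**Lemma 1.** *System (1) is nearly controllable if and only if $Z_{\mathfrak g}\neq\mathbb R^n$ and there is no trap. In that case the null set can be taken to be $Z_{\mathfrak g}$, and (1) is controllable if and only if $Z_{\mathfrak g}=\{0\}$.*

*Proof.* By the Lie product formula, no trajectory of (1) leaves a closed invariant set. Conversely, the closure of a reachable set is invariant, since $e^{tB_i}=\lim_{\varepsilon\downarrow0}e^{\varepsilon A+tB_i}$.

(Necessity) The reachable set of a point of $Z_{\mathfrak g}$ lies in an orbit of dimension less than $n$, so it is null. Hence near-controllability requires $Z_{\mathfrak g}\ne\mathbb R^n$, and controllability requires $Z_{\mathfrak g}=\{0\}$. If there is a trap, its interior and its complement both have positive measure, and the first cannot be steered to the second.

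(Sufficiency) Let $x,y\notin Z_{\mathfrak g}$. The closure of the reachable set of $x$ is invariant and has interior points, so it equals $\mathbb R^n$. The reachable set therefore meets the interior of the backward reachable set of $y$. ∎

We use standard semialgebraic geometry [17], [18]. A *cell* is a semialgebraic $C^1$ submanifold that is semialgebraically diffeomorphic to some $\mathbb R^k$. Every semialgebraic set is a finite disjoint union of cells. In a cylindrical decomposition, the fibers of each cell over the first coordinate are connected. When the data are real algebraic, these decompositions can be computed, as can connected components, semialgebraic paths and sections. First-order sentences can then be decided.

**Definition 2.** A family of *rooms* is a finite family of disjoint, connected, open semialgebraic sets with dense union in $\mathbb R^n$. Let $W$ be the complement of this union. A family of *facets* is a finite family of disjoint cells of dimension $n-1$ such that:

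1. each facet is a relatively open subset of $W$;
2. the facets cover $W$ except for a set of dimension at most $n-2$;
3. on each facet, each field $Xx$ with $X\in\mathcal X$ is either everywhere tangent or everywhere transversal.

Facets always exist. Remove from $W$ a closed set of dimension at most $n-2$ so that the rest is a hypersurface on which the tangency conditions are locally constant. Then decompose the rest into cells and keep those of dimension $n-1$.

A facet has two sides. By condition 1 and connectedness, each side lies in a single room. A *gate* $c\to c'$ is a facet together with a direction in which some $X\in\mathcal X$ crosses it, from the room $c$ to the room $c'$. We allow $c=c'$.

**Lemma 2.** *Let $O$ be an open subset of $\mathbb R^n\setminus W$. Suppose that every trajectory of every $X\in\mathcal X$ has the following properties:*

1. *once in $O$, it stays in $O$ as long as it stays in the same room;*
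2. *if it lies in $O$ just before crossing a facet transversally, it lies in $O$ just after.*

*Then $\overline O$ is invariant.*

*Proof.* Fix $X$. Let $M$ be either a cell of dimension at most $n-2$ or a facet to which $X$ is tangent. The $C^1$ map $(t,p)\mapsto e^{tX}p$ on $\mathbb R\times M$ has rank less than $n$ everywhere, so its image is null.

Thus, for almost every $x\in O$, the trajectory $e^{tX}x$ meets $W$ only in transversal crossings of facets. The crossing times form a closed discrete set. Properties 1 and 2 then give $e^{tX}x\in\overline O$ for all $t\ge0$. Such points $x$ are dense in $\overline O$, which proves the claim. ∎

### B. Corank-Zero Case

Let $\delta=0$. Take as rooms the connected components of $\mathbb R^n\setminus Z$. The $G$-orbits in this set are open and connected, so each room is one orbit.

**Theorem 1 (Corank Zero).** *Let $\delta=0$. System (1) is nearly controllable if and only if the directed graph whose vertices are the rooms and whose edges are the gates is strongly connected.*

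*Proof.* (Necessity) If the graph is not strongly connected, some nonempty proper set of rooms has no outgoing gate. The closure of their union is a trap by Lemma 2.

(Sufficiency) We have $Z_{\mathfrak g}\subset Z\neq\mathbb R^n$. A closed invariant set with interior points meets some room, and hence contains it. If it contains $c$ and there is a gate $c\to c'$, then it meets $c'$ and contains $c'$. It therefore contains every room and equals $\mathbb R^n$. Lemma 1 applies. ∎

**Remark 1.** The set $Z$ is a $G$-invariant cone. By [5, Lemma 1], it is given near a generic point of a facet by $q=0$, where $q$ is an irreducible common Darboux polynomial of the $B_i$. The direction of the gate is the sign of $\mathcal L_Aq$. The degree of $q$ plays no role, so the RRHGC need not be checked.

### C. Corank-One Case

We first construct a function that labels the orbits inside each room.

**Lemma 3.** *Let $\delta=1$. There exist a closed real rational one-form $\theta$ and a family of rooms, all of them cells, such that:*

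1. *in every room, $\theta$ is regular and $\ker\theta_x=\mathfrak bx$;*
2. *if a primitive of $\theta$ on a room has equal values at two points, these points lie in the same $G$-orbit.*

*If the $B_i$ have real algebraic entries, $\theta$ and the rooms can be computed.*

*Proof.* Let $\mathfrak n=\{C\in\mathbb R^{n\times n}:[C,\mathfrak b]\subset\mathfrak b\}$.

*Case (a): for some $C\in\mathfrak n$, the set $V_0=\{x:\mathfrak bx+\mathbb RCx=\mathbb R^n\}$ is nonempty.* On this dense open set, define $\theta$ by $\theta(\mathfrak bx)=0$ and $\theta(Cx)=1$. It is rational and regular by Cramer's rule. It is constant on each linear field from $\mathfrak b+\mathbb RC$. It also vanishes on the brackets of these fields, which come from $\mathfrak b$. Hence $d\theta=0$.

Take as rooms the open cells of a decomposition of $V_0$. Let $\gamma:[0,1]\to V_0$ be a $C^1$ path with $\int_\gamma\theta=0$, and put

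$$s(t)=\int_0^t\theta(\dot\gamma),\qquad \beta(t)=e^{-s(t)C}\gamma(t).$$

Since $e^{sC}$ normalizes $\mathfrak b$, it preserves $V_0$ and $\theta$. Therefore $\theta(\dot\beta)=\theta(\dot\gamma)-\dot s=0$. So $\beta$ is tangent to the constant-rank distribution $\mathfrak bx$ and stays in one orbit. It has the same endpoints as $\gamma$, which proves property 2.

*Case (b): there is no such $C$.* Then $\mathfrak nx=\mathfrak bx$ outside $Z$. The normalizer of $\mathfrak b\otimes\mathbb C$ in $GL_n(\mathbb C)$ is an algebraic group with Lie algebra $\mathfrak n\otimes\mathbb C$, so it has no open orbit. By Rosenlicht's theorem [19], an algebraic group without an open orbit has a nonconstant rational invariant. Its real or imaginary part is a nonconstant real rational function $R$ with $\mathcal L_{B_i}R=0$ for all $i$.

Put $\theta=dR$. Let $V_0$ be the set of $x\notin Z$ at which $R$ is regular and $dR\ne0$. A connected subset of a level set of $R$ in $V_0$ lies in one orbit. Take a cylindrical decomposition of $\{(R(x),x):x\in V_0\}$, with $R$ as the first coordinate. It splits $V_0$ into finitely many sets on which the level sets of $R$ are connected. Decompose these sets into cells and take the open cells as rooms.

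For algebraic entries, a basis of $\mathfrak n$ determines which case holds. In Case (b), the existence of $R$ of a given degree is a first-order statement. So $R$ can be found, with real algebraic coefficients, by trying increasing degrees. ∎

If $\theta(Ax)\equiv0$, then $\theta$, being closed, vanishes on all fields from $\mathfrak g$, and $Z_{\mathfrak g}=\mathbb R^n$. Otherwise $Z_{\mathfrak g}\ne\mathbb R^n$.

Assume the latter, and subdivide the rooms into cells on which $\theta(Ax)$ has a constant sign $\epsilon_c=\pm1$. Subdivision preserves Lemma 3. Let $\Phi_c$ be the primitive of $\epsilon_c\theta$ on $c$ that vanishes at a chosen rational point. It is constant along the $B_i$ and strictly increasing along $A$. Since it is a submersion,

$$\Phi_c(c)=(l_c,h_c),\qquad -\infty\le l_c<h_c\le+\infty .$$

Next we describe the gates. Coprime polynomials have a common zero set of dimension at most $n-2$. We may therefore choose the facets so that, on each facet $f$:

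- $q=0$ and $dq\ne0$ for an irreducible polynomial $q$;
- $\theta=q^k\omega$, where $k\in\mathbb Z$ and $\omega$ is regular and nowhere zero on $f$;
- $dq\wedge\omega$ vanishes either everywhere or nowhere on $f$.

Closedness of $\theta$ gives $k\,dq\wedge\omega+q\,d\omega=0$. Hence $dq\wedge\omega=0$ on $f$ whenever $k\ne0$.

Consider a gate $c\to c'$ on $f$ and a trajectory of some $X\in\mathcal X$ crossing it at $p$. Let $t(p)$ be the limit of $\Phi_c$ just before the crossing, and $t'(p)$ the limit of $\Phi_{c'}$ just after. Put $J=\{(t(p),t'(p)):p\in f\}$.

If $k\geq0$, then $\theta$ is regular near $f$. The limits are then finite and independent of $X$, and they satisfy $dt=\epsilon_c\theta|_f$ and $dt'=\epsilon_{c'}\theta|_f$. There are two types of gates.

**(G1)** $dq\wedge\omega\ne0$. Then $k=0$ and $\theta|_f$ vanishes nowhere. So $J$ is an open segment

$$J=\{(t,\ \tau+\epsilon_c\epsilon_{c'}t):\alpha<t<\beta\},$$

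where $\tau\in\mathbb R$ and $-\infty\le\alpha<\beta\le+\infty$.

**(G2)** $dq\wedge\omega=0$. Since $\omega(B_ix)=0$, the $B_i$ are tangent to $f$, and only $A$ crosses it. Here $J$ is a single point. Indeed, if $k\ge0$, then $\theta|_f=0$, so $t$ and $t'$ are constant. If $k<0$, then $|\theta(Ax)|$ has order $|s|^k$ at time $s$ from the crossing, so $(t,t')=(+\infty,-\infty)$.

**Theorem 2 (Corank One).** *Let $\delta=1$. System (1) is nearly controllable if and only if $\theta(Ax)\not\equiv0$ and the only vectors $a=(a_c)\in\prod_c[l_c,h_c]$ that satisfy*

$$a_c<t\ \Longrightarrow\ a_{c'}\le t'\qquad\text{for every gate }c\to c'\text{ and all }(t,t')\in J \tag{2}$$

*are $l=(l_c)$ and $h=(h_c)$.*

*Proof.* The vectors $l$ and $h$ always satisfy (2). By Lemma 1, it suffices to show that a trap exists exactly when (2) has another solution.

(Necessity) Let $a\notin\{l,h\}$ satisfy (2), and put

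$$O=\bigcup_c\{x\in c:\Phi_c(x)>a_c\}.$$

Property 1 of Lemma 2 holds because $\Phi_c$ is nondecreasing along every $X\in\mathcal X$.

Suppose a trajectory lies in $O$ just before a gate. Then $t>a_c$, so $t'\ge a_{c'}$. At a gate of type (G1) this inequality is strict. Otherwise a nearby point of the open segment $J$ would violate (2). At a gate of type (G2) the trajectory follows $A$, so $\Phi_{c'}>t'$ just after the crossing. In both cases property 2 holds.

Thus $\overline O$ is invariant. It has interior points because $a\ne h$. It misses a nonempty open set $\{\Phi_c<a_c\}$ because $a\ne l$. So it is a trap.

(Sufficiency) Let $\mathcal T$ be a trap. By Lemma 3, $\mathcal T\cap c=\Phi_c^{-1}(I_c)$ for some $I_c\subset(l_c,h_c)$. This set is relatively closed because $\Phi_c$ is an open map. Following $A$ for a short time shows that if $t\in I_c$, then $[t,t+\varepsilon)\subset I_c$ for some $\varepsilon>0$. These two facts imply

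$$\mathcal T\cap c=\{x\in c:\Phi_c(x)\ge a_c\}$$

for some $a_c\in[l_c,h_c]$.

If $a_c<t(p)$ at a gate, the trajectory crossing at $p$ lies in $\mathcal T$ just before the crossing. It then lies in $\mathcal T$ afterwards, so $t'(p)\ge a_{c'}$. Hence $a$ satisfies (2). Finally, $a\ne h$ because $\mathcal T$ has interior points, and $a\ne l$ because $\mathcal T\neq\mathbb R^n$. ∎

Condition (2) is a finite system. In the extended reals, each gate contributes one of the following conditions:

$$
\begin{aligned}
&a_c\ge\beta\ \text{ or }\ a_{c'}\le\tau+\max\{a_c,\alpha\} &&\text{for (G1) with }\epsilon_c=\epsilon_{c'},\\
&a_c\ge\beta\ \text{ or }\ a_{c'}\le\tau-\beta &&\text{for (G1) with }\epsilon_c\ne\epsilon_{c'},\\
&a_c\ge t\ \text{ or }\ a_{c'}\le t' &&\text{for (G2)}.
\end{aligned}\tag{3}
$$

### D. The Case of Corank at Least Three

We encode a Diophantine equation in three quantities that the control fields cannot change. They are a position on a finite graph, a real register, and an accumulated gain. The system will be nearly controllable exactly when some closed path has positive gain.

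The first lemma stores all the unknowns in one real number. It uses Kronecker substitution and Liouville's inequality. Let $P=\sum_\beta P_\beta X^\beta\in\mathbb Z[X_1,\dots,X_s]$ have degree $d\ge1$. Put $D=(d+1)^s$ and

$$\varphi(x)=\begin{cases}(1+x)^d,&x\ge0,\\ 1+dx,&x<0,\end{cases}\qquad g(x)=\frac{1}{d\,2^D(2+|x|)^{dD}} .$$

**Lemma 4.** *One can compute finite sets $\mathcal A_1,\mathcal A_2$ of positive algebraic numbers with the following properties. Let $S_i\ni0$ be the additive monoid generated by $\mathcal A_i$, and let $\psi_i(x)=\min\{1,\operatorname{dist}(x,S_i)\}$.*

1. *If $P$ has a zero in $\mathbb Z_{\ge0}^s$, then $\varphi(x_0)\in S_2$ for some $x_0\in S_1$.*
2. *Otherwise, $\psi_1(x)+\psi_2(\varphi(x))\ge g(x)$ for all $x\in\mathbb R$.*

*Proof.* Let $\alpha=2^{1/D}$, $e_i=(d+1)^{i-1}$ and $\mathcal A_1=\{\alpha^{e_1},\dots,\alpha^{e_s}\}$. For $x_0=\sum_ik_i\alpha^{e_i}\in S_1$,

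$$\varphi(x_0)=\sum_{|\beta|\le d}M_\beta k^\beta\alpha^{e\cdot\beta},$$

where the $M_\beta$ are multinomial coefficients. The exponents $e\cdot\beta$ are distinct and less than $D$.

Let $S_2$ consist of the numbers $\sum_{j=0}^{D-1}n_j\alpha^j$ with $n_j\in\mathbb Z_{\ge0}$ and

$$\sum_\beta P_\beta\, n_{e\cdot\beta}/M_\beta=0.$$

The nonnegative integer solutions of a homogeneous rational linear equation have a finite, computable generating set (Gordan's lemma). This gives $\mathcal A_2$. Since $1,\alpha,\dots,\alpha^{D-1}$ are linearly independent over $\mathbb Q$, we have $\varphi(x_0)\in S_2$ if and only if $P(k)=0$. This proves property 1.

For property 2, note that $g\le1$, so we may assume $\psi_1(x)<1$ and $\psi_2(\varphi(x))<1$. Let $x_0\in S_1$ be nearest to $x$, and let $y_0\in S_2$ be nearest to $\varphi(x)$. Put $\Lambda=(2+|x|)^d$.

Both $\varphi(x_0)$ and $y_0$ are at most $\Lambda$, and both are polynomials in $\alpha$ with nonnegative integer coefficients. All conjugates of $\alpha$ have modulus $\alpha$. So $\varphi(x_0)-y_0$ is a nonzero algebraic integer whose conjugates have modulus at most $2\Lambda$. Its norm has modulus at least one. Since $\varphi'\le d\Lambda$ between $x$ and $x_0$,

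$$(2\Lambda)^{1-D}\le|\varphi(x_0)-y_0|\le d\Lambda\big(\psi_1(x)+\psi_2(\varphi(x))\big).$$

This implies property 2. ∎

The second lemma replaces a semialgebraic function by a polynomial in more variables. Related representations appear in [20], [21].

**Lemma 5.** *Let $L:\mathbb R^k\to\mathbb R$ be continuous and semialgebraic, with real algebraic data. One can compute a polynomial $p(y,\eta)$ with rational coefficients such that, for every $y$,*

$$\sup_\eta p(y,\eta)=L(y),\qquad\inf_\eta p(y,\eta)=-\infty.$$

*Proof.* The graph of $L$ is definable over $\mathbb Q$. Using quantifier elimination and slack variables, write it as the projection of the zero set of a rational polynomial $E(y,\tau,\eta')$, where $\tau$ stands for the value of $L$.

The continuous function $\tau-L(y)$ vanishes wherever $E$ does. The Łojasiewicz inequality with polynomial growth [17, Section 2.6] therefore gives positive integers $N,M$ such that

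$$|\tau-L(y)|\le K|E|^{1/N},\qquad K=M\big(1+\|(y,\tau,\eta')\|^2\big)^M .$$

Such integers can be found by search, since the inequality is a first-order statement. With two further variables, put

$$\Pi=\lambda^{4N-2}E^2+\mu^2+(1+E^2)(\lambda\mu-2)^2 .$$

We claim that $\Pi\ge|E|^{1/N}$. If $|\lambda\mu|\le1$, the third term suffices. If $\mu^2\ge|E|^{1/N}$, the second term suffices. In the remaining case $\lambda^2>|E|^{-1/N}$, and the first term suffices. Moreover, $\inf_{\lambda,\mu}\Pi=0$ when $E=0$, as one sees by taking $\lambda=2/\mu$ and $\mu\to0$.

Let $\eta=(\tau,\eta',\lambda,\mu)$ and $p=\tau-K\Pi$. Then $p\le L(y)$ and $\sup_\eta p=L(y)$. Since $p\le\tau$, the infimum is $-\infty$. ∎

The third lemma realizes a polynomial integrator by linear vector fields. Each variable in $v$ and $\eta$ below is moved freely by the control fields, so it adds nothing to the corank.

**Lemma 6.** *Let $p(w,v,\eta)$ be a polynomial with rational coefficients, where $w,v\in\mathbb R^\ell$. Let $\mathfrak h$ be spanned by rational diagonal $\ell\times\ell$ matrices, and let $H=\exp\mathfrak h$. One can compute a system (1) with rational entries and corank $\ell+1-\dim\mathfrak h$ with the following properties.*

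*There is a dense open set $V_0$, preserved by all the flows, and a surjective submersion $x\mapsto(w,v,\eta,z)$ from $V_0$ onto a Euclidean space, such that:*

1. *the $G$-orbits in $V_0$ are the sets $\{w\in Hw_0,\ z=z_0\}$;*
2. *along $A$, we have $\dot w=v$, $\dot v=0$, $\dot\eta=0$ and $\dot z=p(w,v,\eta)$.*

*Proof.* Write $y=(w,v,\eta)\in\mathbb R^N$ and $e=\max\{1,\deg p\}$. Regard $U=\mathbb C^{N+1}$, with points $\xi=(\xi_0,\dots,\xi_N)$, as a real vector space with real coordinates $\xi^a$. The state is $x=(\xi,F)$, where $F$ is a real homogeneous polynomial of degree $2e-1$ on $U$, written in variables $Y^a$. On $V_0=\{\xi_0\ne0\}$ put

$$y_j=\operatorname{Re}(\xi_j/\xi_0),\qquad z=F(\xi)/|\xi_0|^{2e}.$$

The *lift* of a real linear map $M$ of $U$ is the linear field $\dot\xi=M\xi$, $\dot F=-\mathcal L_MF$. It preserves $F(\xi)$. Take the following control fields:

- (a) the identity on the whole state space, and the lift of $\xi\mapsto\mathrm i\xi$;
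- (b) the lifts of $\dot\xi_j=\mathrm i\xi_0$ for all $j\ge1$, and of $\dot\xi_j=\xi_0$ for the indices $j$ belonging to $v$ and $\eta$;
- (c) the lifts of a rational basis of $\mathfrak h$, acting on those $\xi_j$ that belong to $w$;
- (d) the fields $\dot\xi=0$, $\dot F=(\xi^aY^b-\xi^bY^a)Q(Y)$, where $Q$ is a monomial of degree $2e-2$.

All of them are linear in $(\xi,F)$, and all preserve $V_0$, $z$ and the orbit $Hw$. The fields (a)–(c) move $\xi$ transitively on $\{\xi_0\ne0,\ w\in Hw_0\}$.

For fixed $\xi\ne0$, the forms $\xi^aY^b-\xi^bY^a$ generate the ideal of the line $\mathbb R\xi$. So the fields (d) can add to $F$ any form of degree $2e-1$ that vanishes at $\xi$. This proves property 1. It also gives the corank, since $H$ acts freely where all coordinates of $w$ are nonzero.

Since $y_j=\operatorname{Re}(\xi_j\bar\xi_0)/|\xi_0|^2$, the function $\tilde p(\xi)=|\xi_0|^{2e}p(y)$ is a homogeneous polynomial of degree $2e$. Let the drift be the lift of $\dot\xi_w=\xi_v$ plus the linear field

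$$\dot\xi=0,\qquad \dot F=\frac1{2e}\sum_a\xi^a\,\frac{\partial\tilde p}{\partial Y^a}(Y).$$

Then $\xi_0$ is constant, and Euler's identity gives $\frac{d}{dt}F(\xi)=\tilde p(\xi)$. This proves property 2. ∎

**Theorem 3 (Corank at Least Three).** *Fix $\delta\ge3$. No algorithm decides, given $n$, $m$ and rational matrices $A,B_1,\dots,B_m$ defining a system of corank $\delta$, whether (1) is nearly controllable.*

*Proof.* It is undecidable whether an integer polynomial $P$ has a zero in nonnegative integers [22]. We construct from $P$ a system that is nearly controllable exactly when such a zero exists.

*Step 1: a labeled graph.* Start with two vertices $o_1,o_2$. Each directed edge $e$ carries a register map $\varphi_e$ and a gain $g_e$, taken from Lemma 4 as follows.

| Edge | $\varphi_e(x)$ | $g_e(x)$ |
|---|---|---|
| a loop at $o_1$ for each $\sigma\in\mathcal A_1$ | $x+\sigma$ | $0$ |
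| $o_1\to o_2$ | $\varphi(x)$ | $g(x)$ |
| a loop at $o_2$ for each $\sigma\in\mathcal A_2$ | $x-\sigma$ | $0$ |
| $o_2\to o_1$ | $x$ | $-2\lvert x\rvert$ |

Subdivide each edge into four. The first part keeps the label, and the other three receive $(\mathrm{id},0)$. The resulting graph is simple and bipartite.

For a large enough $k\ge2$, embed it in the complete bipartite graph $\Gamma$ on two copies of $\{\pm1\}^k$. Orient the unused edges arbitrarily and label them $(\mathrm{id},-2)$. Every $\varphi_e$ is $C^1$ with $\varphi_e'\ge1$.

*Step 2: the system.* Let $w=(w',w'',w''')\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{\delta-3}$. Let $H$ consist of the positive diagonal maps that have determinant one on $w'$ and on $w''$, and that fix $w'''$. Write $t^\pm=\max\{\pm t,0\}$.

For a vertex $a=(a_1,\dots,a_k)$ in the first copy, put

$$\kappa_a(w)=\prod_{i=1}^k\big((a_iw'_i)^+\big)^2 .$$

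For vertices in the second copy, use $w''$ instead. These functions are $C^1$ and $H$-invariant, and at most one from each copy is nonzero at any point.

Let $\rho=\sum_a\kappa_a$. Where $\rho>0$, the numbers $\pi_a=\kappa_a/\rho$ are the barycentric coordinates of a point $\pi(w)$ of $\Gamma$. The register is $r=\rho-2$.

Dots will denote derivatives along $\dot w=v$. For an edge $e=(a,b)$, define $\omega_e$ and the $C^1$ semialgebraic function $x_e(w)$ by

$$\omega_e=\pi_a\dot\pi_b-\pi_b\dot\pi_a,\qquad (1-\pi_b)x_e+\pi_b\varphi_e(x_e)=r. \tag{4}$$

A nonnegative $C^1$ function has zero derivative at its zeros. So when $\pi(w)$ lies on the closed edge $e$, we have $\omega_e=\dot\pi_b$ and $\omega_{e'}=0$ for all $e'\ne e$. Put

$$L_0=\sum_e\big(g_e(x_e)\,\omega_e^+-2\omega_e^-\big)-\Big|\dot r-\sum_e\big(\varphi_e(x_e)-x_e\big)\omega_e\Big| .$$

Let $\chi=\chi(\rho)\in[0,1]$ be $C^1$ and piecewise polynomial over $\mathbb Q$, equal to $0$ for $\rho\le1$ and to $1$ for $\rho\ge2$. Then

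$$L(w,v)=\chi L_0-|\dot\chi|,$$

taken to be zero for $\rho<1$, is continuous and semialgebraic everywhere.

Apply Lemma 5 to $L$, and then Lemma 6 to the resulting polynomial $p$. We obtain a rational system of corank $(2k+\delta-3)+1-(2k-2)=\delta$.

*Step 3: if $P$ has a zero, the system is nearly controllable.* Take $x_0$ as in Lemma 4. Start at $o_1$ with register value $0$ and use the loops at $o_1$ to reach $x_0$. Pass to $o_2$ and use its loops to reduce $\varphi(x_0)$ to $0$. Then return to $o_1$. All register values on this closed walk are nonnegative, and its total gain is $g(x_0)>0$.

Traverse each edge $e=(a,b)$ of the walk for $t\in[0,1]$. Keep $x_e$ equal to the incoming register value, and set

$$\pi_b=\frac{t^{2k}}{t^{2k}+(1-t)^{2k}}.$$

Equation (4) determines $\rho\ge2$. Let the two blocks of $w$ corresponding to $a$ and $b$ be $(\rho\pi_a)^{1/(2k)}a$ and $(\rho\pi_b)^{1/(2k)}b$, and let $w'''=0$. This defines a piecewise smooth closed curve. On it $L=g_e(x_e)\dot\pi_b$, so $\oint L\,dt=g(x_0)>0$.

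At each time, choose $\eta$ so that $p$ is close to $L$. By continuity and compactness, a sufficiently fine inscribed polygon, with a suitable constant $\eta$ on each side, satisfies $\oint p\,dt>0$.

By Lemma 6, the group $G$ can reset $v$ and $\eta$ freely without changing $(w,z)$. Products of elements of $G$ and forward flows of $A$ can therefore follow any polygon in $w$. They can raise $z$ without bound by repeating the closed polygon above. They can lower $z$ by any amount at fixed $w$, by choosing $v=0$ and $p<0$.

Hence these products take any point of $V_0$ to any other. So $Z_{\mathfrak g}\ne\mathbb R^n$ and there is no trap, and Lemma 1 applies.

*Step 4: if $P$ has no zero, there is a trap.* We construct a storage function, as in the theory of dissipative systems [23]. Put $\Psi_{o_1}=\psi_1$ and $\Psi_{o_2}=-\psi_2$. Give each subdivision vertex the function at the head of its original edge, and give unused vertices the function $0$.

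All these functions are 1-Lipschitz and bounded by one in modulus. For every edge $e=(a,b)$,

$$\Psi_b(\varphi_e(x))+g_e(x)\le\Psi_a(x)\qquad\text{for all }x\in\mathbb R. \tag{5}$$

For the loops, this follows from $S_i+\sigma\subset S_i$. For $o_1\to o_2$, it is property 2 of Lemma 4. For $o_2\to o_1$, it follows from $\psi_i(x)\le|x|$. For the remaining edges it is immediate.

When $\pi(w)$ lies on $e=(a,b)$, define

$$\Psi(w)=(1-\pi_b)\Psi_a(x_e)+\pi_b\Psi_b(\varphi_e(x_e)).$$

At a vertex $a$ this equals $\Psi_a(r)$, whichever incident edge is used. So $\Psi$ is continuous and $H$-invariant on $\{\rho>0\}$, and $|\Psi|\le1$.

Along a trajectory of $A$, the point $w$ moves on a straight line. Time thus splits into finitely many intervals on which the signs of its coordinates are constant. On each interval where $\rho>0$, the point $\pi(w)$ stays on one closed edge $e$, and $\Psi$ is locally Lipschitz in time.

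Put $\Delta=\Psi_b(\varphi_e(x_e))-\Psi_a(x_e)$. By (5), $-2\le\Delta\le-g_e(x_e)$. Differentiating (4), we obtain almost everywhere

$$
\begin{aligned}
\dot\Psi&\le\omega_e\Delta+\big(1-\pi_b+\pi_b\varphi_e'(x_e)\big)|\dot x_e|\\
&\le-g_e(x_e)\omega_e^++2\omega_e^-+\big|\dot r-(\varphi_e(x_e)-x_e)\omega_e\big|=-L_0 .
\end{aligned}
$$

Extend $\chi\Psi$ by zero to $\{\rho=0\}$. Then

$$\frac{d}{dt}(z+\chi\Psi)\le p+|\dot\chi|-\chi L_0=p-L\le0 .$$

The continuous function $z+\chi\Psi$ on $V_0$ is also $G$-invariant, and it takes both signs. Therefore the closure of $\{z+\chi\Psi\le0\}$ is a trap. ∎

## III. Algorithm and Example

Assume that $A,B_1,\dots,B_m$ have real algebraic entries. The graph in Theorem 1 can then be computed. The constants in (3), however, are usually transcendental. We show that they can still be compared exactly.

Let $\mathbb B$ be the $\mathbb Q$-vector space of real numbers of the form

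$$\Lambda=\beta_0+\beta_1\log\alpha_1+\dots+\beta_r\log\alpha_r,$$

where the $\beta_j$ and the $\alpha_j\ne0$ are complex algebraic numbers and the branches of the logarithms are specified. Baker's theorem [24, Theorem 3.1] gives a number $\varepsilon>0$, computable from these data, such that either $\Lambda=0$ or $|\Lambda|>\varepsilon$. Numerical approximation therefore decides the sign of any element of $\mathbb B$, including whether it is zero.

**Lemma 7.** *Let $\theta$ be a closed real rational one-form with algebraic coefficients. Suppose that the arc and the cell below have real algebraic data and avoid the poles of $\theta$. Then the following are computable elements of $\mathbb B\cup\{\pm\infty\}$:*

1. *the improper integral of $\theta$ along a continuous semialgebraic arc $\gamma:[0,1)\to\mathbb R^n$;*
2. *the infimum and supremum, on a cell $M$, of a primitive $\Phi$ of $\theta|_M$ that vanishes at a given algebraic point.*

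*Proof.* Let $q_j$ be the irreducible complex factors of the common denominator of $\theta$. A closed rational one-form has the classical Darboux form (see [25])

$$\theta=dR+\sum_j\lambda_j\frac{dq_j}{q_j},\tag{6}$$

where $\lambda_j\in\mathbb C$ and $R$ is rational with poles only on the sets $q_j=0$. Indeed, the residues $\lambda_j$ are constant because $\theta$ is closed. Subtracting the logarithmic terms removes all periods, and the remaining single-valued primitive has moderate growth, so it is rational.

For a fixed denominator and degree of $R$, equation (6) is a linear system with algebraic coefficients. So an algebraic solution can be found by search.

(1) Put $s=1-t$. The functions $R\circ\gamma$ and $q_j\circ\gamma$ have computable Puiseux expansions at $s=0$, with algebraic coefficients. Write

$$R\circ\gamma=R_-(s)+r_0+o(1),\qquad q_j\circ\gamma=b_js^{\nu_j}(1+o(1)),$$

where $R_-$ collects the negative powers and $b_j\neq0$. The integral up to time $t$ is

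$$R_-(s)+\Big(\sum_j\lambda_j\nu_j\Big)\log s+r_0-R(\gamma(0))+\sum_j\lambda_j\log\frac{b_j}{q_j(\gamma(0))}+o(1).$$

The branches are determined by the finite sequence of signs of $\operatorname{Re}q_j$ and $\operatorname{Im}q_j$ along $\gamma$. If either of the first two terms is nonzero, the limit is infinite and its sign is read from the leading coefficient. Otherwise the limit is the displayed constant, which lies in $\mathbb B$.

(2) Identify $M$ with $\mathbb R^k$. Although $\Phi$ need not be semialgebraic, $d\Phi$ is. Hence so is

$$K=\{y\in\mathbb R^k:d\Phi\wedge d\|y\|^2=0\}.$$

This set contains the extreme points of $\Phi$ on every sphere centered at the origin. Thus $\Phi$ has the same infimum and supremum on $K$ as on $M$. Moreover, $\Phi$ is constant along every semialgebraic path that lies in $K$ and in one sphere.

Take a cylindrical decomposition of $\{(\|y\|,y):y\in K\}$, and choose a semialgebraic section of each cell over the first coordinate. The fibers of each cell are connected, so $\Phi$ takes the same values on these sections as on $K$.

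Split the sections at finitely many algebraic points into $C^1$ arcs on which the derivative of $\Phi$ has constant sign. The infimum and supremum are among the values at the resulting points and the limits at the ends of the arcs. Part 1 computes these numbers, and Baker's theorem compares them. ∎

---

**Algorithm 1.** Verification of near-controllability and controllability for $\delta\le1$

**Input:** real algebraic matrices $A,B_1,\dots,B_m$ defining a system of corank at most one.

1. Compute $\mathfrak b$, $\mathfrak g$ and $\delta$. If $Z_{\mathfrak g}=\mathbb R^n$, return NOT NEARLY CONTROLLABLE.
2. If $\delta=0$, compute the graph of Theorem 1. If it is not strongly connected, return NOT NEARLY CONTROLLABLE.
3. If $\delta=1$:
   - compute $\theta$, the rooms and the gates;
   - compute $l$, $h$ and the constants in (3);
   - if (3) has a solution in $\prod_c[l_c,h_c]$ other than $l$ and $h$, return NOT NEARLY CONTROLLABLE.
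4. If $Z_{\mathfrak g}=\{0\}$, return CONTROLLABLE. Otherwise return NEARLY CONTROLLABLE BUT NOT CONTROLLABLE.

---

**Theorem 4.** *For every system (1) with real algebraic entries and corank at most one, Algorithm 1 terminates with the correct answer.*

*Proof.* Correctness follows from Lemma 1 and Theorems 1 and 2. Steps 1, 2 and 4 use only linear algebra and effective semialgebraic geometry. By Lemma 3, the same holds for the first part of Step 3.

Part 2 of Lemma 7 gives $l_c$ and $h_c$. For a gate with $k<0$, we have $J=\{(+\infty,-\infty)\}$. For a gate with $k\ge0$, choose an algebraic point $p$ of its facet. Join the base points of $c$ and $c'$ to $p$ by semialgebraic arcs within these rooms, arriving on the appropriate sides. Part 1 of Lemma 7 gives $t(p)$ and $t'(p)$. For type (G1), these values determine $\tau$, and part 2 applied to the facet gives $\alpha$ and $\beta$.

Finally, enumerate which unknowns $a_c$ equal $+\infty$ and which equal $-\infty$. In each case, what remains is a finite Boolean combination of linear inequalities with integer coefficients and constant terms in $\mathbb B$. Fourier–Motzkin elimination reduces its solvability to the signs of finitely many elements of $\mathbb B$. Baker's theorem decides these signs. ∎

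The following example shows that transcendental numbers cannot be avoided in corank one.

**Example 1.** For $\nu\ge0$, let

$$A=\begin{bmatrix}0&0&1\\0&0&2\\-3&-1&2\nu\end{bmatrix},\qquad B_1=I,\qquad B_2=\begin{bmatrix}0&0&0\\1&0&0\\0&0&1\end{bmatrix}.$$

The corank is one. Case (a) of Lemma 3, with $C=\operatorname{diag}(0,0,1)$, gives $\theta=d\Phi$, where

$$\Phi=\log\Big|\frac{x_3}{x_1}\Big|-\frac{x_2}{x_1}.$$

In each of the four quadrants determined by the signs of $(x_1,x_3)$, the level sets of $\Phi$ are the $G$-orbits. We can therefore apply the argument of Theorem 2 to whole quadrants.

Write $x_3/x_1=\pm e^w$. On the level $\Phi=s$, a direct calculation gives

$$\theta(Ax)=2\big(\nu\pm\phi_s(w)\big),\qquad \phi_s(w)=(w-s)\sinh w-3\cosh w .$$

Let $w_*$ be the positive root of $w=2\tanh w$. Then $\min\phi_0=\phi_0(w_*)=-\nu_*$, where

$$\nu_*=\cosh w_*+\frac{2}{\cosh w_*}\approx4.044 .$$

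Each $\phi_s$ is unbounded above. Also $\min\phi_s\le-\nu_*$, because $\phi_s(w_*)+\phi_s(-w_*)=-2\nu_*$.

Suppose that $\nu<\nu_*$. Then the drift crosses every level in every quadrant in both directions. So a closed invariant set that meets a quadrant contains it. The equations $\dot x_1=x_3$ on $x_1=0$ and $\dot x_3=-3x_1-x_2$ on $x_3=0$ give the transitions

$$(+,+)\leftrightarrow(+,-)\to(-,-)\leftrightarrow(-,+)\to(+,+).$$

Hence there is no trap.

The set $Z_{\mathfrak g}$ is preserved by all the flows. It misses the quadrants, since every level contains a point where the drift is transversal. A trajectory of $A$ that stays in $x_1=0$ is zero. One that stays in $x_3=0$ lies on the line $3x_1+x_2=x_3=0$, and $B_2$ moves every nonzero point off this line. Thus $Z_{\mathfrak g}=\{0\}$, and the system is controllable.

Suppose now that $\nu\ge\nu_*$, and let $O=\{x_1>0,\ x_3>0,\ \Phi\ge0\}$. On the level $\Phi=0$ of this quadrant we have $\theta(Ax)\ge0$, so the drift cannot leave $O$ within the quadrant. It cannot reach $\{x_3=0<x_1\}$, where $\Phi\to-\infty$. Nor can it reach $\{x_1=0<x_3\}$, where $\dot x_1>0$. Almost every trajectory avoids the line $x_1=x_3=0$. So $\overline O$ is a trap.

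The system is therefore controllable if and only if $\nu<\nu_*$. If $\nu_*$ were algebraic, then $e^{w_*}$ and $w_*=2\tanh w_*\ne0$ would both be algebraic, contrary to the Hermite–Lindemann theorem. Consequently, even for $n=3$ and $m=2$, no finite Boolean combination of polynomial inequalities with algebraic coefficients in the matrix entries describes controllability.

## IV. Conclusion

For homogeneous bilinear systems with unconstrained inputs, reduced rank hypersurfaces do not prevent a complete test. In coranks zero and one, near-controllability is characterized by a finite graph and by a finite system of inequalities, respectively. For real algebraic entries, both near-controllability and controllability can then be decided, although we claim no bound on the running time. From corank three on, no algorithm decides near-controllability in all dimensions. Whether it is decidable in corank two remains open.
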